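# Converting Linear Programs to Network Flow Problems with Few Side Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that, for fixed k and l, one can decide in polynomial time whether a rational system of linear equations can be rewritten, by row operations and real column scalings, as a network flow system with k side constraints and l free side variables. The network is constructed when it exists. If the scale factors are confined to a given finite set, in particular if there is no scaling, the method works over any field and the exponent of its running time is an absolute constant. The case k = l = 0 is the conversion problem of Bixby and Cunningham. We give no explicit bound on the dependence on k and l.

## 1. Introduction

Let A be an n × m matrix, and take the linear program

$$\text{Minimize } a^Tx\quad\text{subject to}\quad Ax=b,\quad \underline x\le x\le\bar x, \tag{P}$$

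whose equations we assume consistent. By a *network* H we mean a directed graph with arc set E = {1,…,m}, loops and parallel arcs allowed, in which each arc j has a nonzero *multiplier* μ_j. Let ∂_H be its vertex-arc incidence matrix with column j multiplied by μ_j. A multiplier is thus a change of units, not an arc gain. We call H a *(k,l)-conversion* of (P) if, for suitable data, Ax = b holds exactly when some vector y with l components satisfies

$$\partial_Hx+D'y=b',\qquad Dx+D''y=b'', \tag{1}$$

where D has k rows. For l = 0 this says that A is row equivalent to the matrix of a network with k side constraints.

Methods for networks with side constraints, such as the relaxation method of Tseng and Bertsekas [17], assume that this form is given. The implementation in §6 of [17] stores a tableau as a spanning tree together with one row per side constraint. We study the inverse problem of recovering such a form from A. Our main results are the following.

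**Proposition 1** For fixed k and l, there is a polynomial time algorithm that, given a rational matrix A, either finds a (k,l)-conversion with real algebraic multipliers or determines that none with real multipliers exists.

**Proposition 2** Let A be a matrix over a field F, and let Σ be a finite nonempty set of nonzero elements of F. One can find a (k,l)-conversion with multipliers in Σ, or determine that there is none, in f(k,l,|Σ|)(m+n)^{O(1)} steps and field operations. The algorithm, the function f and the exponent do not depend on F, and the exponent does not depend on k, l or Σ.

Bixby and Cunningham [3] solved the case k = l = 0. Later work on embedded networks selects rows of the given matrix, a problem that is NP-hard [1] and is usually treated heuristically [4]. Row selection does not reveal a network that has been hidden by row operations.

In matroid language, we ask whether A arises from a graphic representation by k elementary lifts and l elementary projections. Such perturbations are basic to the structure theory announced by Geelen, Gerards and Whittle [10] for finite fields. The algorithms for them in [11] take the graph as input. Heo and Guenin [12] recognize even-cycle and even-cut matroids, which settles k + l = 1 over GF(2). With only a rank oracle, a single lift cannot be recognized in polynomial time [5]. We know of no earlier polynomial algorithm over the reals for any case with k + l ≥ 1.

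Our framework combines iterative compression [15], the replacement of pieces along small separations [6], [13], and the deletion of irrelevant elements [16]. The main new ingredients are a rigidity result for two networks with nearly the same circulations, the resulting rule for deleting an arc, and a reduction from real multipliers to finitely many.

In §2 we restate the problem in terms of subspaces; in §3 we give the rigidity result; in §4 we give two ways of shrinking an instance; in §5 we assemble the method and prove Proposition 2; in §6 we prove Proposition 1; and §7 lists what remains open. The longer proofs are in the appendices.

## 2. Subspace Formulation and Finite Descriptions

For subspaces C and Z of F^E put δ(C,Z) = dim C − dim(C∩Z). They are *within d* of each other if δ(C,Z) ≤ d and δ(Z,C) ≤ d. We have

$$\delta(C,Z)\le\delta(C,Y)+\delta(Y,Z),\qquad \delta(C^\perp,Z^\perp)=\delta(Z,C).$$

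Moreover δ is *monotone*: it does not increase when both subspaces are replaced by their images, or by their preimages, under one linear map. Intersection with a fixed subspace is a special case.

Let Z_H = ker ∂_H be the space of *circulations* of H. We say that H, or the subspace Z = Z_H, *solves the instance* (C,k,l) if

$$\delta(Z,C)\le k,\qquad\delta(C,Z)\le l. \tag{2}$$

**Lemma 1** H is a (k,l)-conversion if and only if it solves (ker A,k,l).

Proof: Translate so that all right hand sides vanish, and let C = ker A. If (1) describes C, then {x ∈ Z_H | Dx = 0} has codimension at most k in Z_H and at most l in C. Conversely, given (2), choose D with C∩Z_H = {x ∈ Z_H | Dx = 0}, and a matrix V with l columns that span C modulo C∩Z_H. Then x ∈ C if and only if x − Vy ∈ C∩Z_H for some y. Q.E.D.

Until §6, multipliers lie in Σ unless stated otherwise. Since arcs can be reversed, we assume Σ = −Σ. We write Σ/Σ for the set of quotients of its elements, and [v] for the unit vector of a vertex v. A path or cycle is identified with its flow, which has entries ±1/μ_j. Thus a path x from a to b has ∂x = [b] − [a]. A quantity is *bounded* if it is at most a computable function of k, l, |Σ| and the integer parameters of the statement at hand, never of m. A computation is *efficient* if it takes a bounded multiple of m^{O(1)} steps.

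A set T ⊆ E is a *basis* of a subspace Z₀ if the coordinates outside T parametrize Z₀. For j ∉ T, the *fundamental vector* z^j ∈ Z₀ is 1 at j and 0 elsewhere outside T. The entries z^j_e, e ∈ T, form the *tableau*. The bases of a network are its spanning forests.

If Z is within d of Z₀, then Z∩F^T and Z^⊥∩F^{E∖T} have dimension at most d. Hence Z has a basis T′ with

$$|T\setminus T'|\le d,\qquad|T'\setminus T|\le d. \tag{3}$$

Relative to Z₀ and T, define

$$u(x)=x-\sum_{j\notin T}x_jz^j\in F^T,\qquad U(C)=u(C),\qquad W(C)=\{(y^Tz^j)_{j\notin T}\mid y\in C^\perp\}.$$

Then dim U(C) = δ(C,Z₀) and dim W(C) = δ(Z₀,C).

**Lemma 2** Suppose the tableau entries of Z₀ lie in a given set of bounded size. One can compute a set Ω ⊆ F of bounded size such that, whenever Z_H is within d of Z₀, each of U(Z_H) and W(Z_H) is spanned by at most d vectors with entries in Ω.

Proof: Take a spanning forest T′ of H satisfying (3). Its fundamental circulations have at most d+1 nonzero entries outside T, and its fundamental cuts have at most d+1 inside T. All their nonzero entries lie in Σ/Σ. So each coordinate of their images is a sum of at most d+2 terms from a known set of bounded size. Q.E.D.

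For the rest of this section Z₀ = Z_G, where G is a given network. For a subspace Z put

$$C_Z=(C\cap(Z_G+Z))+(Z_G\cap Z).$$

This keeps only those differences between C and Z_G that Z makes use of. With a subspace C′ we associate the parameters k′ = k − δ(C′,C) and l′ = l − δ(C,C′).

**Lemma 3** (a) A solution of (C′,k′,l′) solves (C,k,l). If C′ = C_Z and Z solves (C,k,l), then Z solves (C′,k′,l′).

(b) If C is within r of Z_G, one can efficiently compute a bounded list of subspaces that contains C_{Z_H} for every H with Z_H within d of Z_G.

Proof: (a) The first claim is the triangle inequality. If C′ = C_Z, then C∩Z ⊆ C′ = (C′∩C) + (C′∩Z). Counting dimensions shows that both triangle inequalities through C′ are equalities.

(b) We first list the possibilities for U(C)∩U(Z_H), which determines C₁ = C∩(Z_G+Z_H). By Lemma 2, U(Z_H) is the column space of a matrix whose rows belong to Ω^d. Let q = |Ω|^d and start with Y = U(C).

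If q+1 coordinates define distinct linear functions on Y, then two of them agree on U(Z_H). Branch on this pair and impose the equation, which lowers dim Y. Otherwise Y∩U(Z_H) is determined by which pairs (coordinate function, row in Ω^d) occur, and we try all sets of pairs.

The same procedure, applied to orthogonal complements, lists the possibilities for C₁ + (Z_G∩Z_H). Q.E.D.

Let 𝒫 be a partition of E into p nonempty classes, each contained in T or disjoint from T. It *fits* C if all vectors of U(C) and W(C) are constant on its classes.

For x such that u(x) is constant on classes, let Φ(x) ∈ F^p list the value of u(x) on each class inside T and the sum of x over each class outside T. The map Φ is onto. If 𝒫 fits C, then C lies in the domain of Φ and contains its kernel. Hence

$$C=\Phi^{-1}(R)\quad\text{for a subspace }R\subseteq F^p. \tag{4}$$

We call (G,T,𝒫,R) a *description* of C. Every subspace of the form (4) is fitted by 𝒫 and is within p of Z_G. If 𝒫 fits two subspaces, their δ equals that of their images under Φ. Finally, if Z_H is within d of Z_G, then Lemma 2 gives a partition with at most 2|Ω|^d classes that fits Z_H. This partition also fits C_{Z_H}, which lies between Z_G∩Z_H and Z_G+Z_H.

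## 3. Networks with Nearly the Same Circulations

For X ⊆ E, let G[X] be the subnetwork formed by X. The *boundary* of X is the set of vertices incident with both X and E∖X. Put

$$\lambda_G(X)=\dim Z_G-\dim(Z_G\cap F^X)-\dim(Z_G\cap F^{E\setminus X}).$$

This is at most the size of the boundary. If Z_H is within d of Z_G, then

$$\lambda_G(X)\le\lambda_H(X)+3d. \tag{5}$$

A network is *normalized* if each of its components is a block. Pulling the blocks apart normalizes a network without changing its circulations.

For a vertex set Y, the *Y-flaps* are the classes of the equivalence on arcs generated by sharing an end outside Y. The vertices of a flap that lie in Y are its *attachments*, and the others are *interior*.

We call G *(s,c)-solid* if every arc set with at most c boundary vertices has at most s arcs or omits at most s arcs. We call G *large* if its number of arcs exceeds a suitable bounded threshold. In a large (s,c)-solid network we have the following growth principle:

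> (∗) If an arc set grows from ∅ by at most s arcs at a time, and always has at most c boundary vertices, then it never exceeds s arcs.

**Lemma 4** Let G be large and (s,c)-solid, and let S be a set of at most c−3 vertices. Then G−S contains a subdivision of a simple 3-connected graph whose set N(S) of branch vertices has these properties: every (N(S)∪S)-flap has at most s arcs and at most two attachments in N(S), and |E| ≤ s|N(S)|². If K(S) is the block of G−S containing N(S), then:

(a) Every cycle of G−S lies in K(S) or in one flap. So K(S) is the only block of G−S with more than s arcs.

(b) If S′ ⊆ S, then N(S) ⊆ N(S′) and K(S) ⊆ K(S′).

(c) K(S) is (s,c−|S|)-solid. It shares no vertex with any set of at most s arcs whose boundary lies in S.

Proof: By Tutte's decomposition [18], G−S has a tree decomposition in which adjacent bags share at most two vertices, and every bag with more than three vertices is the branch set of a subdivided 3-connected subgraph. Add S to all bags, and assign each arc to a bag containing its ends. Direct each tree edge toward the side with more than s arcs, and let N(S)∪S be a sink.

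The assertions about flaps follow. By (∗), the flaps whose attachments in N(S) lie in a given set of at most three vertices have at most s arcs in all. Hence |N(S)| > 3 and |E| ≤ s|N(S)|².

For (a), a cycle of G−S that uses two flaps passes through two vertices of N(S). For (b), a vertex of G−S′ outside N(S′) is cut off in G−S′ from all but 2s vertices by at most two others. This is impossible for a vertex of N(S).

For (c), extend an arc set X of K(S) by all (V(K(S))∪S)-flaps outside K(S) that are attached at a vertex of X. Each such flap has just one attachment in K(S), so the boundary gains only vertices of S. The last assertion holds because K(S) is connected, avoids S and has more than s arcs. Q.E.D.

To *split* a vertex is to distribute its arcs among two or more copies.

**Lemma 5** Let G be normalized, and let G′ arise from G by splitting vertices, with dim Z_G − dim Z_{G′} ≤ ρ.

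(a) Each component of G′ contains at most 2ρ copies of split vertices.

If G is also 2-connected, large and (s,2ρ+3)-solid, then:

(b) For some S with |S| ≤ 2ρ, the block K(S) contains no split vertex.

(c) If λ_G(X) ≤ ρ, then one of X and E∖X has at most s arcs and shares no vertex with K(S), for some S with |S| ≤ 2ρ.

Proof: Form a bipartite multigraph whose nodes are the split vertices and the components of G′, with one edge for each copy. Its cyclomatic number is dim Z_G − dim Z_{G′}. It has no bridge, since G has no cut vertex. So at most 2ρ edges leave any connected set of nodes, as one sees by contracting that set. This gives (a).

Now grow a connected set one node at a time. The union of its components always has at most 2ρ boundary vertices in G. By (∗), some component has more than s arcs, and hence all but at most s arcs. Let S consist of the split vertices with a copy in that component. Then (b) follows from Lemma 4(c). For (c), split each boundary vertex of X into an X-copy and an (E∖X)-copy, which lowers the dimension by λ_G(X). Q.E.D.

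By (5) and Lemma 5(c), solidity passes between networks:

> (∗∗) If G is 2-connected, large and (s,2c+6d+3)-solid, and Z_H is within d of Z_G, then H is (s,c)-solid.

**Lemma 6** Suppose G and H have the same circulations on an arc set K. Suppose also that G[K] contains a subdivision of a simple 3-connected graph with branch set N. Then there are an injection π: N → V(H) and ε ∈ Σ/Σ such that ∂_H x = επ(∂_G x) for every x ∈ F^K with ∂_G x supported in N.

Proof: By Whitney's 2-isomorphism theorem [19], the arcs of the subdivision form in H a subdivision of the same graph, up to the order of arcs within subdivided edges. This defines π. The G-path x along a subdivided edge ab is the restriction of a common circulation, so ∂_H x = ε_{ab}([πb] − [πa]) with ε_{ab} ∈ Σ/Σ. These factors agree along every cycle, so they are all equal. Every x in the statement is a combination of such paths and a common circulation. Q.E.D.

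The following rigidity result is proved in Appendix A. It is essential that g and c₀ do not depend on s.

**Proposition 3** For every d there are g and c₀ with the following property. If G is large and (s,c₀)-solid, and Z_H is within d of Z_G, then G and H have the same circulations on K(S) for some S with |S| ≤ g.

**Corollary** Under these hypotheses, for every path or cycle x of G, the vector ∂_H x is a sum of a bounded number of terms α[a] with α ∈ Σ/Σ.

Proof: A cycle that avoids S is covered by Lemma 4(a). Otherwise cut x at S into at most g+1 parts. A part that misses N(S) lies in one flap. Any other part consists of two segments that lie in single flaps and a path of K(S) between vertices of N(S). Apply Lemma 6 to that path. Q.E.D.

## 4. Two Ways to Shrink an Instance

### 4.1. Replacing a Small Piece

A *piece* is a network whose arcs carry class numbers from 1 to p, and in which at most 2c vertices are numbered. In a description (G,T,𝒫,R), an arc set X with at most 2c boundary vertices forms a piece. Another piece can be glued in its place along the numbered vertices.

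**Proposition 4** There is a decidable equivalence relation on pieces, with finitely many classes and depending only on p, k, l, |Σ| and c, with the following property. Replacing X by an equivalent piece, and keeping R, gives a description of an instance that is solvable if and only if the old one is. A solution of the new instance yields one of the old in time m^{O(1)} times a function of these parameters and the sizes of the two pieces.

The proof is in Appendix B.

### 4.2. Deleting an Arc from a Large Solid Piece

Write C∖j = {x ∈ C | x_j = 0}, with the coordinate j dropped when convenient. By monotonicity, (C∖j,k,l) is solvable whenever (C,k,l) is. For a suitable j the converse holds.

**Proposition 5** Given k, l, |Σ| and r, one can compute c, and for each s a number m₀, with the following property. Let G be normalized, with spanning forest T, and let C be within r of Z_G. Suppose X has at least m₀ arcs and at most 2c boundary vertices, and G[X] is (s,c)-solid. Then one can efficiently find an arc j ∉ T such that every solution of (C∖j,k,l) can be efficiently converted into a solution of (C,k,l).

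The proof is in Appendix C. Its idea is that the flaps of G[X] fall into boundedly many types. Proposition 3 lets us read off from a solution how it treats a bounded sample of flaps. This treatment can then be copied to all the flaps, including the one that contains j.

## 5. The Conversion Method

Let C_i be the kernel of the first i columns of A. We solve (C_i,k,l) for i = 1,…,m. If one of these instances is unsolvable, so is the last. A solution for C_{i−1}, with i added as an isolated arc, is a network G with Z_G within k+l+1 of C_i. It therefore suffices to describe the following iteration.

**Compression Iteration**

**Step 0** Given C and G as above, choose a spanning forest T. Compute the list of Lemma 3(b) with d = 2k+2l+1, and put p = 2|Ω|^d. Take c from Proposition 5 with r = p, large enough for all smaller values of k and l as well. For each listed C′ that has k′,l′ ≥ 0 and is fitted by a partition with at most p classes, run Steps 1–4 on (C′,k′,l′), starting with s₀ = 1. Return any solution found. If there is none, report that (C,k,l) is unsolvable.

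**Step 1** Normalize G. If it has at most s₀ arcs, solve the current instance by enumeration, carry any solution back through the reductions made, and end this run.

**Step 2** Put s = 3·2^c(s₀+c). Find a set X of more than s₀ arcs, with at most 2c boundary vertices, such that G[X] is (s,c)-solid.

**Step 3** (Deletion Step) If |X| ≥ m₀, delete the arc given by Proposition 5 and go to Step 1.

**Step 4** (Replacement Step) Otherwise, search by enumeration for an equivalent piece with fewer arcs. If there is one, substitute it for X. If not, increase s₀ by 1. Go to Step 1.

**Implementation of Step 2**

Lemma 2.1 of [13] gives an efficient algorithm for the following task. It either finds a vertex separation of order at most c with more than s/2^c vertices strictly on each side, or certifies that none has more than s vertices strictly on each side.

Start with X = E, and apply this algorithm to G[X] with every arc subdivided. In the second outcome G[X] is (s,c)-solid. In the first, assign each arc to the side of its midpoint. If the midpoint is in the separator, use a side containing an end of the arc. This divides X into two sets of more than s₀ arcs with at most c common vertices. One of them contains at most c further boundary vertices of X. Replace X by that set and repeat.

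**Proof of Proposition 2**

By Lemma 3 and the end of §2, the instance (C,k,l) is solvable if and only if one of the instances in Step 0 is. Normalization, replacement and deletion of an arc outside T all preserve a description with at most p classes. So the current subspace remains within p of Z_G, and Propositions 4 and 5 justify Steps 3 and 4.

Take a smallest piece in each equivalence class of Proposition 4, and let s* be the largest of their sizes. Once s₀ ≥ s*, Step 4 always finds a replacement. So s₀ and m₀ are at most a function of k, l and |Σ|. Every pass that does not increase s₀ removes an arc, and the time bound follows. Q.E.D.

Only a network is passed from one iteration to the next. Within a run, R changes only by setting coordinates to zero. Hence, over the rationals or a number field of bounded degree, all numbers keep polynomial length.

Some superpolynomial dependence on k is to be expected. Let ker A be spanned by a positive integer vector a, and let Σ = {±1}. An (m−2,0)-conversion exists exactly when some nonzero 0,±1 vector is orthogonal to a. This is the NP-complete equal-subset-sum problem [20].

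## 6. Arbitrary Column Scaling

Now F = ℝ, the parameters k and l are fixed, and multipliers are unrestricted. By reversing arcs we may take them positive. A network is *plain* if all its multipliers are 1. Put τ_j = 1/μ_j. If Θ is a tableau of the plain network underlying H, then the corresponding tableau of H has entries Θ_{ej}τ_e/τ_j.

The next two lemmas, proved in Appendix D, concern a partition of E into sets called *levels*. A matrix is *block diagonal* if its entries between different levels vanish.

**Lemma 7** Let Z_H be within d of C. Suppose that e and j lie in the same level whenever τ_e/τ_j is, up to sign, a quotient of two subdeterminants of a tableau of C. Then λ_H is bounded in terms of d on all unions of levels.

**Lemma 8** Let Θ be a tableau of a plain network in which λ ≤ t on all unions of levels.

(a) Θ is the sum of a block diagonal matrix and a matrix of bounded rank.

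(b) For fixed t, one can compute from Θ alone, in polynomial time, a list of matrices P of bounded rank with entries in {0,±1,±2}. For one of them, Θ−P becomes block diagonal once a bounded number of *exceptional* levels are merged.

**Proposition 6** Fix r. Given a rational subspace C and a plain network G with Z_G within r of C, one can find a solution of (C,k,l), or determine that there is none, in polynomial time. The multipliers found lie in a real number field of bounded degree.

Proof: Suppose H is a solution. The subdeterminants of a tableau of G are 0 and ±1. So Lemma 7, with Z_G in place of C, applies to the level sets of τ. By (5), Lemma 8 then applies to a tableau Θ of G, with basis T. We try every P in the list, and from now on consider the correct one.

Let Z₀ be the subspace with tableau Θ−P. It is within a bounded distance of C and Z_H, and we take u, U and W relative to it. Call the connected components of the bipartite support graph of Θ−P *units*. A diagonal scaling that is constant on units preserves Z₀. It acts diagonally in the coordinates (u(x), x_{E∖T}). Let Δ be the scaling that equals 1 on the exceptional levels and τ elsewhere. It is constant on units.

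The space Z* = Δ⁻¹Z_H is within a bounded distance of Z₀, and it belongs to a network with boundedly many distinct multipliers. By Lemma 2, every vector of U(Z*) or W(Z*) takes boundedly many values.

*Removing unnecessary scalings.* Choose vectors of maximal support

$$y\in U(C)\cap U(Z_H),\qquad y'\in W(C)\cap W(Z_H).$$

Let Δ̃ equal Δ on the units that meet their supports, and 1 on the other units. We claim that Δ̃Z* still solves (C,k,l).

The map Δ̃Δ⁻¹ fixes U(C)∩U(Z_H) pointwise. So some linear map of F^T is the identity on U(C) and equals Δ̃Δ⁻¹ on U(Z_H). Applied to the coordinates u(x), it fixes C and rescales those coordinates of Z_H, leaving W(Z_H) unchanged. By monotonicity, (2) is preserved. The same argument for the orthogonal complements rescales the remaining coordinates. This proves the claim.

Define a scaling σ, constant on units, as follows. On a unit it equals the first nonzero y_e there. If there is none, it equals the reciprocal of the first nonzero y′_j there, and failing that it equals 1. Since Δ⁻¹y ∈ U(Z*) and Δy′ ∈ W(Z*), the quotient Δ̃/σ takes boundedly many values. Hence some solution has

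$$\tau_j=\sigma_j\,s_{a(j)},\qquad a(j)\in\{1,\dots,q\}, \tag{6}$$

where q is bounded and s₁,…,s_q are nonzero reals. Here we allow either sign.

*Finding the parameters.* Let ξ consist of s₁,…,s_q and the coordinates of y and y′ in rational bases of U(C) and W(C). It has boundedly many components. Fix a basis T_C of C, with fundamental vectors x^j. Take a spanning forest T_H of the solution that is close to T_C as in (3), with fundamental vectors z^j.

Let J = E∖(T_C∪T_H). Form the matrix M with columns x^j − z^j for j ∈ J, x^j for j ∈ T_H∖T_C, and z^j for j ∈ T_C∖T_H. Then dim(C+Z_H) = |J| + rank M. For the given directed graph, condition (2) therefore says that all minors of M of a certain bounded order vanish.

Each entry of M has the form α + βτ_e/τ_j, where α is 0 or an entry of some x^j, and β ∈ {0,±1}. Substitute (6) in all possible ways, allowing each σ_j to be any y_e, any 1/y′_i, or 1. Form all determinants with such entries, up to the bounded order, and clear denominators. This gives polynomially many polynomials in ξ, of bounded degree and independent of H. Add to them the s_i and the entries of y and y′. Any point at which the same polynomials vanish as at ξ gives, through (6), a solution with the same directed graph.

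For a fixed number of variables and a fixed degree, one can compute in polynomial time a point in every realizable sign condition of a family of rational polynomials. The coordinates of each point lie in a real number field of bounded degree ([2], Ch. 13). For each such point with all s_i ≠ 0, form σ and apply Proposition 2 to σ⁻¹C, with Σ = {±1/s₁,…,±1/s_q}. Any solution found rescales to a solution for C, and one is found if H exists. Q.E.D.

**Proof of Proposition 1**

We add the columns one at a time, as in §5, and use Proposition 6. It remains to keep the degrees and lengths of the multipliers from accumulating.

Let Λ be a polynomial bound on the length of all quotients of subdeterminants of tableaus of the C_i. Given a solution H for C_i, join e and j if τ_e/τ_j is rational of length at most Λ. Take the connected components as levels. On each level, divide τ by one of its values there. The result τ° is rational, with entries of length O(mΛ).

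By Lemmas 7 and 8(a), this changes the tableau of H by a matrix whose rank is bounded in terms of k and l. So the new network, with i+1 added as an isolated arc of multiplier 1, is within some r = r(k,l) of C_{i+1}. Dividing the coordinates by τ° makes it plain, and Proposition 6 applies. Neither r nor the bound on the length of the data depends on i. Q.E.D.

## 7. Conclusion and Extensions

A network with a fixed number of side constraints and side variables can be recovered in polynomial time from rational data, even after row operations and changes of units have hidden it. In particular, the least number of side constraints can be computed in polynomial time whenever it is bounded by a constant.

The method is not practical. We have no computable bound on the number s* of §5, and hence none on f. The exponent in Proposition 1 depends on k and l, and we do not know whether this is necessary. Proposition 1 also does not decide whether a conversion with rational multipliers exists.

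## Appendix A

In this appendix we prove Proposition 3. All vertex sets chosen below have sizes bounded in terms of d alone. We take c₀ large enough for Lemmas 4 and 5 and (∗∗) to apply to them.

*Reduction to Z_H ⊆ Z_G.* The rows of ∂_G at some set S₀ of at most d vertices span Z_G^⊥ modulo Z_H^⊥. So every circulation of H on the arcs of G−S₀ is a circulation of G. Restrict both networks to K(S₀). By Lemma 4 it suffices to treat the restrictions. We may therefore assume that G is 2-connected and Z_H ⊆ Z_G. By (∗∗), H is solid.

In the same way, choose a set Q of at most d vertices of H such that G and H have the same circulations on the arcs of H−Q. Let N = N(Q), taken in H. In this appendix, a *flap* is an (N∪Q)-flap of H. Lemma 6, with the networks exchanged, gives π: N → V(G) and ε ≠ 0.

Since Z_H ⊆ Z_G, we can assign to each vertex a of H a vector P(a) ∈ F^{V(G)} such that

$$\partial_Gx=P(b)-P(a)\quad\text{for every path }x\text{ of }H\text{ from }a\text{ to }b. \tag{A.1}$$

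On each component of H this assignment is unique up to an additive constant. Normalize it so that P(z) = ε[πz] for z ∈ N. In every other component that meets Q, choose a root q ∈ Q and put P(q) = ε[v₀], for a fixed vertex v₀. For every q ∈ Q the entries of P(q) then sum to ε, so P(q) ≠ 0.

*Avoiding the supports of the P(q).* Let Y be the union of these supports. Each q ∈ Q is joined in H to N, or to its root, by a path that lies in at most d flaps. So Y is covered by d+1 vertices together with the G-vertices of at most d² flaps. Every flap has λ_G ≤ 4d+2, by (5). Lemmas 5(c) and 4(b) now give a set S₁ such that K(S₁) avoids Y.

*Making flaps meet only at their attachments.* Let v ∉ Y be a vertex of G. Let X be a flap with no attachment z ∈ N for which πz = v. By (A.1), row v of ∂_G is the sum over a of P(a)_v times row a of ∂_H. The coefficients vanish at the attachments of X. So the restriction of row v to X is a combination of the rows of ∂_H at interior vertices of X, and it lies in Z_H^⊥.

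For all such pairs (v,X), split the arcs of X off from v. The resulting network G′ has Z_H ⊆ Z_{G′} ⊆ Z_G. By Lemma 5(b), there is S₂ ⊇ S₁ such that K(S₂) has no split vertex. Thus a vertex of K(S₂) that is incident with two flaps is the image under π of a common attachment.

A *crossing* is a path of K(S₂) that lies in one flap and joins πz to πz′, where z and z′ are the two attachments of that flap in N. For S ⊇ S₂, every arc of K(S) lies on a cycle of K(S) together with an arc of another flap. It therefore lies on a crossing in K(S).

*Eliminating the arcs at Q.* The *defect* of a crossing x is

$$\partial_Hx-\varepsilon^{-1}([z']-[z]).$$

If x′ is a path from z to z′ in H−Q, then x − ε⁻¹x′ ∈ Z_G, and the defect is its image under ∂_H. So the defects span a space of dimension at most d. Choose at most d crossings whose defects span it, and add their ends to S₂ to obtain S.

Let x be a crossing in K(S). Its flap shares no attachment in N with the flaps of the chosen crossings. Its defect is supported on the H-vertices of its own flap, and also on those of the chosen flaps. Hence it is supported in Q.

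The arcs of x carry no nonzero circulation of G, so they form a forest in H. At a leaf of this forest ∂_H x is nonzero, so all leaves lie in Q∪{z,z′}. Suppose the forest contains some q ∈ Q, and follow it from q to a leaf a ≠ q. By (A.1), P(a) − P(q) is nonzero and is supported on the G-vertices of x, hence outside Y. If a ∈ Q this is absurd. If a ∈ {z,z′}, its restriction to Y is −P(q) ≠ 0, again a contradiction.

So all arcs of K(S) belong to H−Q, where the two networks have the same circulations. Q.E.D.

## Appendix B

In this appendix we prove Proposition 4. We use monadic second-order logic, with quantification over arcs, vertices and sets of these, and with counting modulo 2 and 3.

Call two pieces *κ-equivalent* if they have the same numbered vertices and satisfy the same sentences of quantifier rank at most κ. We need three standard facts [7]:

1. The relation is decidable and has finitely many classes.
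2. It is preserved by gluing on a common remainder.
3. If two pieces are (κ+t)-equivalent, then any choice of t arc sets in one can be matched in the other so that the expanded pieces are κ-equivalent.

Every solution H is within d = p+k+l of G. So some refinement 𝒫′ of 𝒫 with boundedly many classes fits Z_H. Write Z_H = Φ′⁻¹(R′), as in (4). By the proof of Lemma 2, R′ is spanned by vectors with entries in a known set of bounded size. Hence R′ belongs to a known list of bounded length.

A *certificate* assigns to each arc a class of 𝒫′ and a multiplier μ_j ∈ Σ. It is *valid* if, for some listed R′, the space Φ′⁻¹(R′) is the circulation space of a solution with these multipliers. A solution yields a valid certificate. Conversely, a certificate can be tested, and a solution recovered from it, by trying each R′ and applying a network realization algorithm [3].

We claim that validity is expressed by a formula of bounded quantifier rank. Take a disjunction over the set of nonempty classes and over R′, keeping only those cases in which (2) holds. This is a condition on R and R′ alone. In each case the formula says that there is a set T′ satisfying (3) such that:

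(i) |E∖T′| = dim Φ′⁻¹(R′).

(ii) For each j ∉ T′ there is a 0,±1 vector ν^j, supported on T′∪{j} and equal to 1 at j, such that (ν^j_e μ_j/μ_e)_e ∈ Φ′⁻¹(R′).

(iii) The ν^j are the fundamental cycles of a directed graph with spanning forest T′.

Condition (i) prescribes the bounded difference |T′| − |T|. The vector in (ii) has at most d+1 nonzero entries outside T. Its image under u is obtained by subtracting at most d+1 multiples of fundamental circulations of G, and these are definable. All values involved lie in a set of bounded size, so (ii) is expressible. Conditions (i) and (ii) make T′ a basis and the ν^j unique.

Condition (iii) holds exactly when the tableau formed by the ν^j represents a graphic matroid over GF(3), or over GF(2) if F has characteristic 2. This follows from unique representability over these two fields. Graphic matroids are characterized by five excluded minors (see [14] for both facts). Independence is expressible by modular counting, so (iii) is expressible. This proves the claim.

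Choose κ to exceed the rank of this formula by the number of sets in a certificate. Take it also large enough to express that T is a spanning forest and that the classes are nonempty. Then facts 1–3 show that κ-equivalence has the stated properties. To carry a solution back, keep its certificate outside the piece and try all assignments on X. Q.E.D.

## Appendix C

In this appendix we prove Proposition 5. Put d = r+k+l+1, take g and c₀ from Proposition 3, and let c = 2(c₀+3d+g)+3.

**Preparation**

Replace X by the block K(∅) of G[X]. The boundary does not grow. Indeed, G has no cut vertex, so each part of G[X] that hangs at a vertex of this block has an old boundary vertex in its interior. Thus G₁ = G[X] is 2-connected, large and (s,c)-solid, with a boundary B of at most 2c vertices. From now on N(·) and K(·) refer to G₁.

Let J₀ be the set of arcs of X on which C∩Z_{G₁} vanishes. Then λ_{G₁}(J₀) ≤ r, so J₀ or X∖J₀ has at most s arcs. The second case would give dim Z_{G₁} ≤ r+s, whereas dim Z_{G₁} ≥ |N(∅)|/2. Hence |J₀| ≤ s.

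For a subspace C′ in the list of Lemma 3(b), let B′ be the set of vertices of G₁ at which ∂_G x is nonzero for some x ∈ C′. Let γ be a linear map on Z_{G₁} with kernel C′∩Z_{G₁}. Call a cycle *null* if γ vanishes on it.

Consider any j ∈ X∖J₀ and any solution H of (C∖j,k,l). Add j to H as an isolated arc, and normalize H. Then Z_H is within d of Z_G, so C′ = C_{Z_H} is in the list. We record four facts about it.

*(C.1) Z_H solves (C′∖j,k′,l′).* Choose x⁰ ∈ C∩Z_G with x⁰_j ≠ 0. The space Z = Z_H + ⟨x⁰⟩ solves (C,k,l), and C_Z = C′. Apply Lemma 3(a) and intersect with {x_j = 0}.

*(C.2) The boundary of X in H is bounded.* By (∗∗), H[X] is (s,c₀)-solid, so it has at most s+1 components. Also λ_H(X) ≤ 2c+3d. Apply Lemma 5(a).

*(C.3) B′ is bounded.* We have ∂_G C′ ⊆ ∂_G Z_H, and the latter is spanned by the images of at most d cycles of H. By (C.2), each of these meets X in a cycle or in boundedly many paths. Apply the Corollary, with H[X] in the role of G.

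*(C.4) γ takes boundedly many values on the cycles of G₁.* Since Z_G∩Z_H ⊆ C′, the value γx depends only on ∂_H x. These vectors span a space of dimension at most d. By the Corollary, they are therefore all supported on one bounded vertex set, with entries from a set of bounded size.

We discard every C′ that has a negative parameter or violates the bound in (C.3).

**The sample of flaps**

Call a set S′ of at most 2g vertices *clean* if all cycles of K(S′) are null. For a clean S′, extend a spanning tree of K(S′) to one of G₁. Extend γ to F^X by making it vanish on the tree arcs. It then vanishes on every arc of K(S′). If its values on the arcs are more numerous than (C.4) permits, discard S′.

Put V₀ = B∪B′∪S′, and let ω(x) = ((∂_{G₁}x)_{V₀}, γx). There is a subspace R* such that

$$C'=\{(x,y)\in F^X\times F^{E\setminus X}\mid \partial_{G_1}x=0\text{ outside }V_0,\ (\omega(x),y)\in R^*\}. \tag{C.5}$$

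This holds because a circulation of G₁ on which γ vanishes lies in C′. Regard the value of ω on each arc as the *label* of that arc.

Consider the (N(S′)∪V₀)-flaps of G₁. Each has at most s arcs and at most two attachments outside V₀, which we call its *ports*. Its *type* is its isomorphism class, with multipliers, labels and an order on the ports, and with V₀ fixed pointwise. The number of types is bounded.

For a computable function h specified below, we partition the flaps into a bounded number p of *groups*, each of a single type. In each group some port positions are *fixed*, meaning that all members have the same vertex there, and the others are *free*. We require of each group that one of the following holds:

- it is a single flap with no free position;
- it contains h(p) flaps whose sets of free ports are pairwise disjoint.

To obtain this, start from the types, with all positions free. Divide a failing group with no free position into single flaps. In any other failing group, take a maximal subfamily with disjoint free ports. Every member has, at a free position, one of the fewer than 2h(p) free ports of this subfamily. Divide the group according to that vertex and position, and fix the position.

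Each step lexicographically lowers the triple that counts the groups with two free positions, the groups with one, and the groups of several flaps with none. It adds at most 4h(p) groups. By König's lemma, the number of steps is bounded.

The *sample* of S′ consists of the single flaps and of h(p) such flaps from every other group.

**Choice of the arc**

For a vertex v, let Γ(v) consist of v and all vertices reachable from v by a path of length at most s whose vertices, except possibly the last, have degree at most s. This set is bounded. For each remaining C′, build a search tree with root ∅ and the following rules at a node S′.

1. If K(S′) has a non-null cycle with at most s arcs, choose one. The children add to S′ one new vertex from some Γ(v), with v on the cycle.
2. If it has only longer non-null cycles, find at most g vertices that meet all of them, if possible. The only child adds these vertices.
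3. If S′ is clean and is not discarded, compute its sample. The children add one new vertex from some Γ(z), with z a port of the sample.

Nodes with more than 2g vertices are omitted, so the tree has bounded size.

The tree can be built efficiently. A shortest non-null cycle is found among the fundamental cycles of the breadth-first trees. Rule 2 is the group feedback vertex set problem. It is solvable in time 2^{O(g log g)}m^{O(1)} given the group operations ([8], Theorem 6, and the concluding section for infinite groups).

Choose j ∈ X outside T, outside J₀, and outside all samples in all the trees. This is possible for large m₀, because |X∖T| ≥ dim Z_{G₁}.

**Finding the right node**

Let H and C′ be as in the preparation. Proposition 3 gives S, with |S| ≤ g, such that G₁ and H have the same circulations on K(S). All cycles of K(S) are then null. We descend the tree while keeping S′ ⊆ S. Note that if v is interior to an (N(S)∪S)-flap, then Γ(v) contains all vertices of that flap.

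In rule 1, we are done if the cycle meets S. Otherwise it lies in one such flap and contains an interior vertex. Suppose this flap has no attachment in S∖S′. Since K(S′) is 2-connected, each arc of the cycle then lies on a path of G₁−S between two attachments in N(S). It therefore lies in K(S), which is impossible for a non-null cycle. So some child is contained in S.

In rule 2, the set S meets all non-null cycles of K(S′), by Lemma 4(a). So the child exists, and we enlarge S to contain it. This happens only once, because the child and its descendants are clean. The networks still have the same circulations on K(S), by Lemma 4(b).

In rule 3, suppose a port z of the sample is not in N(S). Then z ∈ S, or z is interior to an (N(S)∪S)-flap. In the latter case the flap has an attachment in S∖S′. Otherwise at most two vertices would separate z from most of N(S′) in G₁−S′. Again some child is contained in S.

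We therefore reach a clean S′ ⊆ S all of whose sample ports lie in N(S). Let π: N(S) → V(H) and ε be given by Lemma 6.

**Copying the solution**

For each sample flap, list in a tuple the H-ends of its arcs and the images under π of its ports. Put n₀ = k+l+2. We select all the single flaps, and n₀ sample flaps from each other group, so that within each such group:

- the H-multipliers agree, and so do the patterns of equalities within the tuples;
- every position is *central*, with the same vertex in all n₀ tuples, or *private*, with a vertex that occurs in no other selected tuple of any group and is not on the H-boundary of X.

This is possible for a suitable h. The pigeonhole principle and the sunflower lemma [9], applied to the sets of pairs (position, vertex), give a large subfamily in which each position is constant or has pairwise distinct values. A given vertex occurs at a nonconstant position of only boundedly many of these tuples. So we can select greedily, avoiding all central vertices, the tuples of the single flaps, the tuples already selected, and the boundary in (C.2). Free ports are private, since π is injective.

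For a vector n = (n₁,…,n_p), let G(n) consist of n_i labelled copies of the flap of group i. The copies share only V₀ and the vertices at fixed positions. Add a new vertex o and a *spoke* from every port to o, with multiplier 1 and label 0. Define C(n) by (C.5), with G(n) in place of G₁.

Let H(n) consist of H[E∖X] and n_i copies of the H-image of a selected flap of group i, each with its own private vertices. Add o and the corresponding spokes, with multiplier ε.

Let n⁰ count the selected flaps. For a spoke flow t with ∑t_z = 0, choose, linearly in t, a flow φ(t) in K(S) with ∂_Gφ(t) = −∑t_z[z]. Then

$$\omega(\varphi(t))=0,\qquad\partial_H\varphi(t)=-\varepsilon\sum t_z[\pi z].$$

So C(n⁰) and Z_{H(n⁰)} are the preimages of C′ and Z_H under the map (x,t,y) ↦ (x+φ(t),y). The arc j is not in the sample. It is not in K(S) either, because it lies on no cycle of H. Hence the image of this map has j-th coordinate zero. By (C.1), H(n⁰) solves (C(n⁰),k′,l′).

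Now vary one n_i, for a group that is not a single flap. Let x₁,…,x_{n_i} be the flows on its copies, including their private spokes, and let x₀ be the remaining variables. Both C(n) and Z_{H(n)} are defined by conditions of the form

$$x_1,\dots,x_{n_i}\in L,\qquad(x_0,\ x_1+\dots+x_{n_i})\in M,$$

with subspaces L and M that do not depend on n_i. Taking the sum as a new variable turns each space into a direct sum of n_i−1 copies of its L and a fixed space.

Each of the two values of δ between them therefore has the form α(n_i−1)+β, with nonnegative integers α and β. At n_i = n₀ it is less than n₀−1, so α = 0. Increasing the n_i one after another to the sizes of the groups, we find that H(n) solves (C(n),k′,l′).

The arcs of G(n) other than spokes now correspond to the arcs of X. For each port z of G₁, require the flows on the spokes at its copies to sum to zero, and then project out the spokes. By (C.5), this turns C(n) into C′. In H(n), it amounts to splitting o into one vertex for each z and contracting the spokes. The result is a network on E with multipliers in Σ. By monotonicity it solves (C′,k′,l′), and hence (C,k,l).

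Finally, by (C.2), H(n⁰) is determined by H[E∖X] and a bounded amount of further data. So we can try all clean nodes and all such data, carry out the construction, and test (2). Q.E.D.

## Appendix D

In this appendix we prove Lemmas 7 and 8. For a tableau Θ, write Θ[I,J] for the submatrix with rows in I and columns in J. We use the standard identity

$$\lambda(X)=\operatorname{rank}\Theta[X,E\setminus X]+\operatorname{rank}\Theta[E\setminus X,X].$$

An empty determinant equals 1.

**Proof of Lemma 7:** Let Θ be a tableau of the plain network underlying H, with basis T_H. Choose a basis T_C of C as in (3). Restrict the tableau of C to the rows and columns it shares with Θ, and pad it with zeros to a matrix Ψ of the same shape as Θ.

Consider a vector of Z_H that lies in C and vanishes on the symmetric difference of the two bases. It has the same nonbasic part in both tableaus. So the tableaus of H and C differ by rank at most 2d on their common part. Hence the matrix (Ψ_{ej} − Θ_{ej}τ_e/τ_j) has rank at most ρ = 4d.

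Put n = 2ρ+3. Suppose Θ[X,E∖X] has rank at least 3ⁿ for some union X of levels. It is totally unimodular, so it has the same rank modulo 2, and it has 3ⁿ rows with distinct supports.

Starting with these rows, do the following for i = 1,…,n. Choose a column j_i ∉ X in which the current rows have both zero and nonzero entries. Let c_i be the most frequent value there. Choose a current row e_i with |Θ_{e_i j_i} − c_i| = 1, and keep only the rows with value c_i. The matrix

$$M_{ab}=\Psi_{e_aj_b}-(\Theta_{e_aj_b}-c_b)\,\tau_{e_a}/\tau_{j_b}$$

has rank at most ρ+1 and agrees with Ψ below the diagonal.

For some i, row i of M is spanned by the later rows and column i is spanned by the earlier columns, since each condition fails at most ρ+1 times. Take a maximal nonsingular submatrix in the rows after i and the columns before i. Bordering it with row i and column i gives a singular matrix. That matrix differs from the corresponding submatrix of Ψ only in the corner, by ±τ_{e_i}/τ_{j_i}. So this ratio is, up to sign, a quotient of subdeterminants of Ψ. But e_i and j_i lie in different levels, a contradiction. Hence λ_H < 2·3ⁿ on unions of levels. Q.E.D.

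**Proof of Lemma 8:** (a) Choose a maximal nonsingular Θ[I,J] such that no level meets both I and J. Then |I| ≤ t. If neither e nor j lies in a level that meets I∪J, put

$$\tilde P_{ej}=\Theta[e,J]\,\Theta[I,J]^{-1}\,\Theta[I,j].$$

For every other pair, let P̃_{ej} be Θ_{ej} if the levels differ and 0 if they agree.

By maximality, Θ−P̃ is block diagonal. The rank of P̃ is at most t+4t². By total unimodularity, its entries lie in {0,±1,±2}. So P̃ has boundedly many distinct rows and columns.

(b) We use a majority argument, like the one used to define types in stability theory. Divide the rows, and the columns, into classes of those that are equal in P̃. Call a class *frequent* if it meets at least three levels, and choose three representatives of it from different levels. From each other class choose one representative, and declare the levels it meets exceptional.

The *signature* of a row is the list of its entries of Θ in the representative columns. Signatures of columns are defined in the same way. If rows e and e′ have the same signature, then P̃_{ej} = P̃_{e′j} in each of two cases:

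(i) The class of j is frequent, as it is when j is not exceptional. Then P̃_{ej} is the majority of the entries of row e of Θ at the three representatives.

(ii) Neither e nor e′ is exceptional. For a class that is not frequent, the representative then lies in a level different from those of e and e′.

The same holds with rows and columns exchanged.

Take two pairs (e,j) and (e′,j′) with the same signatures, each containing a member that is not exceptional. If j and j′ are not exceptional, then P̃_{ej} = P̃_{e′j} = P̃_{e′j′} by (i) and (ii). If j and e′ are not exceptional, the same equalities follow from two uses of (i). The remaining cases are symmetric.

So, except between exceptional levels, P̃ is a function of the two signatures. The required list is obtained by trying all choices of representatives and all such functions with values in {0,±1,±2}. Q.E.D.
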